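# A SHORT PROOF OF THE FIXED PRECISION BOUND FOR THE MEDIAN OF PRODUCTS OF AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niemiro and Pokarowski gave explicit run lengths for which a median of products of Markov chain averages estimates $\theta=\mu_1\cdots\mu_k$ within relative error $\varepsilon$ with probability at least $1-\alpha$. In their setting the chains are finite, independent, and not necessarily reversible, their second singular values are less than 1, and the averaged functions are nonnegative. We give a short, self-contained proof of this theorem, with the same constants and a slightly weaker condition on the run length. One inequality for the bias, used twice, controls each average. Positivity of the coefficients of one polynomial controls the product. The resulting bound on the mean-square error of the product is attained in the limit by two-state chains.

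*Keywords:* Markov chain Monte Carlo; product estimator; relative error; bias; mean-square error; median trick

2020 Mathematics Subject Classification: Primary 60J10; 65C05. Secondary 68W20

## 1. Introduction

This note concerns the amount of simulation needed to compute a positive number $\theta$ to a prescribed relative accuracy. For given $\varepsilon$ and $\alpha$, we want an estimator $\hat\theta$ with

$$\mathrm P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha. \tag{1.1}$$

In approximate counting and statistical physics one often has $\theta=\mu_1\cdots\mu_k$, where $\mu_j$ is the stationary mean of a nonnegative function of a finite Markov chain. One can then estimate each factor by a time average, multiply, and take the median over independent repetitions. This is the *median of products of averages* (MPA). The main theorem of Niemiro and Pokarowski [13, Theorem 5.1] gives a burn-in, a run length, and a number of repetitions which ensure (1.1). It requires *a priori* bounds on the second singular values of the chains, on the ratios of the functions to their means, and on the stationary probabilities of the starting states.

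We reprove that theorem in full. As in [13], the argument follows the three stages of the estimator. The median stage was already short. The other two, which carry almost all the work in [13], are reduced here to a few lines each. No result of [13] is assumed.

Section 2 recalls the median trick of Jerrum, Valiant, and Vazirani [8], with its standard proof.

Section 3 treats products of biased estimators. The mean-square error (MSE) of a product is a polynomial with nonnegative coefficients in the biases and MSEs of the factors. We may therefore substitute upper bounds for these quantities, and there are no remainder terms to estimate.

Section 4 treats a single chain. Its MSE is at most $2/n$ times the expectation of another time average, so an inequality for the bias also bounds the MSE. A device of this kind was used under a drift condition by Łatuszyński and Niemiro [9]. It removes the need for the asymptotic variance, the fundamental matrix, and any comparison with the MSE of a stationary chain.

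Section 5 states and proves the theorem. It ends with a comparison with earlier work and an example showing that our MSE bound is sharp.

## 2. The median of independent runs

Let $\theta>0$ and $\varepsilon>0$.

**Proposition 2.1.** *Let $0<a<\frac12$ and let $m$ be odd. If $\hat\theta_1,\dots,\hat\theta_m$ are independent and identically distributed, with $\mathrm E(\hat\theta_i/\theta-1)^2\le a\varepsilon^2$, then their median $\hat\theta$ satisfies*

$$\mathrm P(|\hat\theta-\theta|>\varepsilon\theta)\le\tfrac12[4a(1-a)]^{m/2}.$$

The argument below is the one in [13, Section 2], where it is attributed to Jerrum and Sinclair [7].

*Proof.* Call $i$ bad if $|\hat\theta_i-\theta|>\varepsilon\theta$. By Chebyshev's inequality, this has probability $p\le a$. If $|\hat\theta-\theta|>\varepsilon\theta$, then more than half of the indices are bad. There are $2^{m-1}$ sets $I\subseteq\{1,\dots,m\}$ with $|I|>m/2$. Since $p\le a<\frac12$, each of them is the set of bad indices with probability

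$$p^{|I|}(1-p)^{m-|I|}\le[p(1-p)]^{m/2}\le[a(1-a)]^{m/2}.\qquad\square$$

## 3. Products of biased estimators

In the next statement, $Y_j$ stands for the relative error of the $j$th factor.

**Proposition 3.1.** *If $Y_1,\dots,Y_k$ are independent, $|\mathrm E Y_j|\le b$, and $\mathrm E Y_j^2\le v$ for all $j$, then*

$$\mathrm E\Bigl(\prod_{j=1}^k(1+Y_j)-1\Bigr)^2\le(1+2b+v)^k-2(1+b)^k+1.$$

*Equality holds if $\mathrm EY_j=b$ and $\mathrm EY_j^2=v$ for all $j$.*

Moment formulas for independent products are classical [6], and product estimators based on Markov chains were studied in [3] and [5]. The expectation of identity (3.1) below also appears in [13, Lemma 3.2]. The additional observation we use is that its left-hand side has no negative coefficients.

*Proof.* Consider the polynomial

$$\Bigl(\prod_j(1+y_j)-1\Bigr)^2=\prod_j(1+2y_j+y_j^2)-2\prod_j(1+y_j)+1. \tag{3.1}$$

Its coefficients are nonnegative, because those of $\prod_j(1+y_j)-1$ are. Take a monomial in which $r$ variables have exponent 1 and $s$ variables have exponent 2. By independence, its expectation at $(Y_1,\dots,Y_k)$ is at most $b^rv^s$, with equality in the stated case. Replacing every monomial on the right-hand side of (3.1) by its bound $b^rv^s$ gives $(1+2b+v)^k-2(1+b)^k+1$. $\square$

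## 4. Bias and MSE of Markov chain averages

Let $X_0,X_1,\dots$ be an irreducible chain on a finite set, with transition matrix $P$, stationary distribution $\pi$, and initial state $X_0=x$. Fix integers $t\ge0$ and $n\ge1$. For a real function $u$, write

$$\pi u=\sum_y\pi(y)u(y),\qquad\|u\|^2=\pi(u^2),\qquad\bar u=\frac1n\sum_{l=0}^{n-1}u(X_{t+l}).$$

Let $\lambda$ be the second largest singular value of $P$ on $L^2(\pi)$, and assume that $\lambda<1$. The largest singular value is 1 and corresponds to the constants. Hence $\lambda$ is the norm of $P$ on their orthogonal complement $\{u:\pi u=0\}$. This subspace is invariant because $\pi P=\pi$, so

$$\|P^du\|\le\lambda^d\|u\|\qquad\text{if }\pi u=0,\quad d=0,1,\dots. \tag{4.1}$$

Throughout this section, $\varrho$ and $B$ are positive numbers such that

$$\frac1{1-\lambda}\le\varrho,\qquad t\ge\varrho\ln\bigl(\pi(x)^{-1/2}B^{-1/2}\bigr). \tag{4.2}$$

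Thus $\sum_{d\ge0}\lambda^d\le\varrho$ and $\lambda^t\le\mathrm e^{-t/\varrho}\le\sqrt{B\pi(x)}$.

### 4.1. Bias

We start with an averaged form of the usual spectral estimate; compare [2], [4], and [13, Theorem 4.1].

**Lemma 4.1.** *Under (4.2), every function $u$ satisfies*

$$|\mathrm E\bar u-\pi u|\le\frac{\varrho\sqrt B}{n}\,\|u\|.$$

*Proof.* Subtracting $\pi u$ from $u$ leaves the left-hand side unchanged and does not increase $\|u\|$, so assume that $\pi u=0$. Every function $h$ satisfies $\pi(x)h(x)^2\le\|h\|^2$. Hence, by (4.1),

$$|\mathrm Eu(X_{t+l})|=|P^{t+l}u(x)|\le\frac{\lambda^{t+l}\|u\|}{\sqrt{\pi(x)}}\le\lambda^l\sqrt B\,\|u\|.$$

Now average over $l=0,\dots,n-1$. $\square$

### 4.2. Mean-square error

**Proposition 4.1.** *Assume (4.2), and put $b=\varrho B/n$. If $0\le f\le B$ and $\pi f=1$, then*

$$|\mathrm E\bar f-1|\le b\qquad\text{and}\qquad\mathrm E(\bar f-1)^2\le2b+2b^2.$$

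*Proof.* Let $g=f-1$. Since $B\ge\pi f=1$, we have $|g|\le B$. Also $\pi g=0$ and $\|g\|^2\le\pi(f^2)\le B$. Lemma 4.1 with $u=g$ gives the first claim.

For the second, put

$$w=|g|\sum_{d\ge0}|P^dg|.$$

By (4.1), the sum has norm at most $\varrho\sqrt B$. Therefore $\pi w\le\varrho B$ by the Cauchy–Schwarz inequality, and $\|w\|\le\varrho B^{3/2}$ because $|g|\le B$. Expand the square of $\bar g$, counting the diagonal terms twice, and use the Markov property:

$$\mathrm E(\bar g)^2\le\frac2{n^2}\sum_{t\le r\le s<t+n}\mathrm E\bigl[g(X_r)\,(P^{s-r}g)(X_r)\bigr]\le\frac2n\,\mathrm E\bar w.$$

Lemma 4.1 with $u=w$ gives $\mathrm E\bar w\le\varrho B+\varrho^2B^2/n=n(b+b^2)$. $\square$

## 5. The MPA estimator

For $j=1,\dots,k$, let $P_j$ be an irreducible transition matrix on a finite set, with stationary distribution $\pi_j$ and second largest singular value $\lambda_j<1$. Reversibility is not assumed. Let $x_j$ be a starting state, and let $f_j\ge0$ be a function with mean $\mu_j=\pi_jf_j>0$. The target is $\theta=\mu_1\cdots\mu_k$.

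**Algorithm 5.1.** (*MPA* [13].)

1. For each $i=1,\dots,m$ and $j=1,\dots,k$, independently, run a chain $X_{ij}^0,\dots,X_{ij}^{t+n-1}$ from $X_{ij}^0=x_j$ with transition matrix $P_j$.
2. Form the averages $\hat\mu_{ij}=n^{-1}\sum_{l=0}^{n-1}f_j(X_{ij}^{t+l})$ and the products $\hat\theta_i=\prod_{j=1}^k\hat\mu_{ij}$.
3. Return $\hat\theta=\operatorname{med}(\hat\theta_1,\dots,\hat\theta_m)$.

Let $B_\bullet$, $\pi_\bullet$, and $\varrho_\bullet$ be positive numbers such that, for every $j$,

$$f_j/\mu_j\le B_\bullet,\qquad\pi_j(x_j)\ge\pi_\bullet,\qquad(1-\lambda_j)^{-1}\le\varrho_\bullet. \tag{5.1}$$

Fix any $a\in(0,\frac12)$ and set

$$C_1=\frac1a,\qquad C_2=-\frac{2}{\ln[4a(1-a)]}.$$

**Theorem 5.1.** *In the setting above, let $\varepsilon>0$ and $0<\alpha<\frac12$. Suppose that (5.1) holds and that*

(i) $t\ge\varrho_\bullet\ln(\pi_\bullet^{-1/2}B_\bullet^{-1/2})$;

(ii) $n\ge2\varrho_\bullet B_\bullet k\,(C_1\varepsilon^{-2}+2)$;

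(iii) *$m$ is odd and $m\ge C_2\ln\frac1{2\alpha}$.*

*Then the output of Algorithm 5.1 satisfies $\mathrm P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha$.*

This contains [13, Theorem 5.1]. The constants there are defined by the same formulas, with $a\approx0.11969$ chosen to minimize $C_1C_2$. This gives $C_1\approx8.355$ and $C_2\approx2.315$. (The decimal 8.305 in [13] is a misprint for $1/a$, as the value $C_1C_2\approx19.34$ given there confirms.) Conditions (i) and (iii) are unchanged. The original condition on $n$ is

$$n\ge2C_1\varrho_\bullet B_\bullet k\,\varepsilon^{-2}(1+\varepsilon^2)=2\varrho_\bullet B_\bullet k\,(C_1\varepsilon^{-2}+C_1),$$

which implies (ii) because $C_1>2$.

*Proof of Theorem 5.1.* Put $b=\varrho_\bullet B_\bullet/n$ and $H=2kb$. By (5.1) and (i), Proposition 4.1 applies to each $f_j/\mu_j$, with $\varrho=\varrho_\bullet$ and $B=B_\bullet$. Proposition 3.1, with $Y_j=\hat\mu_{ij}/\mu_j-1$ and $v=2b+2b^2$, then gives

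$$\mathrm E(\hat\theta_i/\theta-1)^2\le(1+4b+2b^2)^k-2(1+b)^k+1. \tag{5.2}$$

Condition (ii) says that $H^{-1}-2\ge1/(a\varepsilon^2)$, so in particular $2H<1$. Use $1+4b+2b^2\le\mathrm e^{4b}$ and $(1+b)^k\ge1+kb$, and then compare power series term by term:

$$\mathrm E(\hat\theta_i/\theta-1)^2\le\mathrm e^{2H}-1-H\le\sum_{r\ge1}2^{r-1}H^r=\frac1{H^{-1}-2}\le a\varepsilon^2.$$

By Proposition 2.1 and (iii), $\mathrm P(|\hat\theta-\theta|>\varepsilon\theta)\le\frac12\mathrm e^{-m/C_2}\le\alpha$. $\square$

### 5.1. Remarks on earlier approaches

The proof in [13] passes through thirteen auxiliary statements, where we use four. For one chain, it bounds the chi-squared distance from stationarity and splits the MSE into a stationary part and a correction. It compares the stationary part with the asymptotic variance through the fundamental matrix, and then bounds that variance. Lemma 4.1 and Proposition 4.1 replace these steps. The longer route also gives a two-sided estimate of the MSE [13, Theorem 4.2], which the main theorem does not need and which we do not reprove.

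For the product, [13] expands the expectations of the two products on the right-hand side of (3.1) separately. It bounds both remainders and absorbs them by a numerical computation. Proposition 3.1 keeps the cancellation between the two products, which is why the final estimate takes one line.

We know of no other proof of the MPA theorem, but the MSE of a single average has been studied further. Rudolf [14] writes it, for reversible chains, as the stationary MSE plus terms involving the functions $gP^dg$, and estimates the two parts separately. General state spaces are treated in [15] and, by regeneration, in [10]. Closest to our Proposition 4.1 is the proof of [9, Theorem 3.1]. There the sum over lags is dominated by a power of a drift function, after which a convergence bound is applied again. Our $w$ plays that role in $L^2(\pi)$. Bounding a second moment by conditioning the future sum on the present is also familiar from the theory of stationary processes [1]. Products with dependent factors, arising in sequential Monte Carlo, are analysed by other methods in [11].

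### 5.2. An example

The following example is not needed for Theorem 5.1. It shows that, for every $k$, the right-hand side of (5.2) cannot be replaced by a smaller continuous function of $b$ under (5.1) and (i). It concerns only the MSE, and we make no claim that $C_1$ and $C_2$ are optimal. Two-state chains play a similar extremal role for exponential bounds in [12].

**Example 5.1.** (*Two states.*) Fix $\beta>0$ and let $N\ge2$ be an integer. On $\{0,1\}$ let $\pi(1)=1/N$, $f(1)=N$, and $f(0)=0$. The chain starts at 1. At each step it stays where it is with probability $\lambda=1-1/N$, and otherwise draws a new state from $\pi$. Use $k$ independent copies of this chain. Then (5.1) holds with $B_\bullet=\varrho_\bullet=1/\pi_\bullet=N$, and (i) holds with $t=0$. Take $n=\lceil N^2/\beta\rceil$, so that $b\to\beta$ as $N\to\infty$.

The function $g=f-1$ satisfies $Pg=\lambda g$ and $g^2=(N-1)+(N-2)g$. Consequently,

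$$\mathrm E\bar g=\frac{N-1}{n}\sum_{r=0}^{n-1}\lambda^r,\qquad\mathrm E(\bar g)^2=\frac{N-1}{n^2}\sum_{r,s=0}^{n-1}\Bigl(\lambda^{|r-s|}+(N-2)\lambda^{\max(r,s)}\Bigr).$$

Since $n/N\to\infty$, the sums of $\lambda^r$, $\lambda^{|r-s|}$, and $\lambda^{\max(r,s)}$ are asymptotic to $N$, $2Nn$, and $2N^2$, respectively. Hence $\mathrm E\bar g\to\beta$ and $\mathrm E(\bar g)^2\to2\beta+2\beta^2$. By the equality case of Proposition 3.1,

$$\mathrm E(\hat\theta_i/\theta-1)^2\to(1+4\beta+2\beta^2)^k-2(1+\beta)^k+1.$$
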